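# The Exact Worst-Case Steady-State Error of Diffusion Learning Over Competing Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Competing networks that run diffusion learning with step size $\mu$ are known to attain a mean-square error of $O(\mu)$ in strongly monotone games. We determine when this bound holds and find its best constant. The bound holds for all finite-variance gradient noises if and only if the Nash equilibrium is globally exponentially stable under continuous-time gradient play. If the gradient operator is also differentiable at the equilibrium, the steady-state error is the sum of the mean-square nonlinear responses to the individual noise samples, up to a term that is $o(\mu)$ uniformly over the noise class. This expression yields the exact worst-case constant for every such game. For independent agents, the constant depends on the game only through its recovery from unilateral deviations. It can exceed the value predicted by linearization by an arbitrary factor.**

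***Index Terms*—Competing networks, diffusion learning, mean-square deviation, worst-case analysis, exponential stability**

## I. Introduction

Adaptive networks use a constant step size $\mu$ so that they can keep learning from streaming data. The price is a steady-state error, measured by the mean-square deviation (MSD). When several networks compete, as firms or adversarially trained models do, this error measures how far play remains from equilibrium. Often the only available information about the gradient noise is a bound on its variance. This paper asks what can be guaranteed from that information.

Cooperative networks have a detailed performance theory. The works [1], [2] express the MSD through the Hessians and noise covariances at the solution, under conditions on higher-order noise moments. The work [3] expands the stationary bias and variance using Markov chain methods. These results describe a fixed noise model as $\mu\to0$, and their leading terms are those of a linearized recursion.

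Competing networks are treated in [4]–[9]. The work [4] introduces diffusion learning for two teams. Our starting point is Theorem 1 of Zhao, Cai, and Sayed [5], which proves $\mathrm{MSD}=O(\mu)$. It assumes a strongly monotone game, Lipschitz gradients, bounded gradient disagreement, bounded noise variance, and a direct link from the opposing team to every agent. The work [6] allows sparser cross-team links. The work [7] studies error moments up to order four and analyzes the MSD, while [8] extends the moment analysis to several teams. The work [9] computes the steady-state bias in quadratic zero-sum games. To our knowledge, none of these works gives a necessary condition for the $O(\mu)$ bound, or its best constant for a given nonlinear game.

For a single agent, the work [10] derives an $O(\mu)$ bound from global exponential stability and a condition on a limiting vector field at infinity. The work [11] uses exponential stability with decaying step sizes, and [12]–[14] approximate the steady-state distribution for small $\mu$. We borrow the finite-horizon comparison of [10], the integral stability test of [15], [16], the "single large jump" idea from heavy-tailed analysis [17], and duality for moment problems [18].

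We strengthen Theorem 1 of [5] in three ways.

1. We show that global exponential stability is necessary and sufficient for its conclusion (Theorem 1). Sufficiency is a network version of [10]. Necessity is deduced from the steady-state error alone, using one i.i.d. noise law that does not depend on $\mu$.
2. For games differentiable at the equilibrium, we derive a nonlinear MSD expression that is accurate uniformly over the whole finite-variance noise class (Theorem 2). For smooth strongly monotone games its remainder is $O(\mu^{3/2})$, and this order is optimal.
3. We use this expression to compute the exact worst-case constant, game by game, for both correlated and independent agents (Theorem 3).

The results allow any number of teams and sparse cross-team links, and they need no bound on the gradient disagreement.

## II. Problem Formulation

### A. Multi-Network Game Setting

There are $K$ agents in $N$ teams $\mathcal N^{(1)},\dots,\mathcal N^{(N)}$; the setting of [5] has $N=2$. Team $t$ controls the block $z^{(t)}\in\mathbb R^{M_t}$ of the joint strategy $z\in\mathbb R^M$. Over this block it minimizes

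$$J^{(t)}(z)\triangleq\sum_{k\in\mathcal N^{(t)}}p_kJ_k(z),\tag{1}$$

where the weights $p_k>0$ sum to one in each team. Let $\nabla_t$ denote the gradient with respect to $z^{(t)}$. Let $\mathcal U_t\subset\mathbb R^M$ consist of the vectors that vanish outside block $t$, which are the *unilateral deviations* of team $t$. For $k\in\mathcal N^{(t)}$, let $F_k(z)\in\mathcal U_t$ have $t$-th block $\nabla_tJ_k(z)$. The gradient operator of the game is

$$F(z)\triangleq\mathrm{col}\{\nabla_tJ^{(t)}(z)\}_{t=1}^N=\sum_{k=1}^Kp_kF_k(z).\tag{2}$$

**Assumption 1** (Lipschitz gradients). *Each $F_k$ is globally Lipschitz, and the game has a Nash equilibrium $z^\star$.* □

We place the origin at $z^\star$, so that $F(0)=0$ and $\|z\|$ is the distance to equilibrium. Let $L$ be a Lipschitz constant of $F$. Let $\phi_\tau(v)$ be the solution at time $\tau$ of the gradient play $\dot z=-F(z)$ started at $v$. By Grönwall's inequality, $\phi_\tau$ is $e^{L\tau}$-Lipschitz and

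$$e^{-L\tau}\|v\|\le\|\phi_\tau(v)\|\le e^{L\tau}\|v\|.\tag{3}$$

Recovery from joint and unilateral deviations is measured by

$$\kappa(\tau)\triangleq\sup_{v\ne0}\frac{\|\phi_\tau(v)\|}{\|v\|},\qquad \kappa_t(\tau)\triangleq\sup_{0\ne v\in\mathcal U_t}\frac{\|\phi_\tau(v)\|}{\|v\|}.\tag{4}$$

**Definition 1** (Exponential stability). *The equilibrium is (globally) exponentially stable if $\kappa(\tau)\le\kappa_0e^{-\alpha\tau}$ for some $\kappa_0,\alpha>0$ and all $\tau\ge0$.*

The work [5] assumes $\nu$-strong monotonicity, that is, $\langle F(z)-F(z'),z-z'\rangle\ge\nu\|z-z'\|^2$. In that case $\phi_\tau$ is $e^{-\nu\tau}$-Lipschitz, so Definition 1 holds. We will use the following known test [15], [16], whose short proof we include.

**Lemma 1** (Integral test). *If $\int_0^\infty\|\phi_\tau(v)\|^2d\tau\le D\|v\|^2$ for some $D$ and all $v$, then the equilibrium is exponentially stable.*

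*Proof.* Since $\frac{d}{d\tau}\|\phi_\tau(v)\|^2\le2L\|\phi_\tau(v)\|^2$, we have $\kappa(\tau)^2\le1+2LD$ for all $\tau$. The identity $\phi_\tau=\phi_{\tau-\tau'}\circ\phi_{\tau'}$ then gives

$$\tau\|\phi_\tau(v)\|^2\le(1+2LD)\int_0^\tau\|\phi_{\tau'}(v)\|^2d\tau'\le(1+2LD)D\|v\|^2.$$

Thus $\kappa(\tau)\le1/2$ for some $\tau$. Since $\kappa$ is bounded and submultiplicative, it decays exponentially. ∎

### B. Network Formulation

Team $t$ combines its own strategies with a nonnegative matrix $A^{(t)}=[a^{(t)}_{\ell k}]$. An agent $k\notin\mathcal N^{(t)}$ estimates $z^{(t)}$ using weights $c^{(t)}_{\ell k}\ge0$ with $\sum_{\ell=1}^Kc^{(t)}_{\ell k}=1$. Here $\ell$ may belong to team $t$, or it may be an outside agent relaying its own estimate.

**Assumption 2** (Connectivity). *For every team $t$:*

1. *$A^{(t)}$ is left-stochastic and primitive, with Perron vector $p^{(t)}=\mathrm{col}\{p_k\}_{k\in\mathcal N^{(t)}}$.*
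2. *Every $k\notin\mathcal N^{(t)}$ can be reached from $\mathcal N^{(t)}$ along edges $\ell\to\ell'$ with $c^{(t)}_{\ell\ell'}>0$.* □

The bipartite topology of [5] is the case in which no estimates are relayed.

## III. Algorithm Development

At iteration $i$, agent $k$ holds an estimate $z_{k,i}\in\mathbb R^M$ of the joint strategy. We write the existing diffusion strategies in a common form.

**Algorithm 1:** Diffusion learning for competing networks

Start from arbitrary deterministic vectors $z_{k,0}$. For $i\ge1$ and each team $t$, perform the within-team step

$$z^{(t)}_{k,i}=\sum_{\ell\in\mathcal N^{(t)}}a^{(t)}_{\ell k}\Big(z^{(t)}_{\ell,i-1}-\mu\widehat{\nabla_t}J_\ell(z_{\ell,i-1})\Big),\qquad k\in\mathcal N^{(t)},\tag{5}$$

followed by the cross-team step

$$z^{(t)}_{k,i}=\sum_{\ell\in\mathcal N^{(t)}}c^{(t)}_{\ell k}z^{(t)}_{\ell,i}+\sum_{\ell\notin\mathcal N^{(t)}}c^{(t)}_{\ell k}\Big(z^{(t)}_{\ell,i-1}-\mu u^{(t)}_{\ell,i}\Big),\qquad k\notin\mathcal N^{(t)}.\tag{6}$$

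Here $\widehat{\nabla_t}J_\ell$ is a stochastic gradient and $u_{\ell,i}$ is an optional prediction of the opponents' gradients. The algorithm of [5] is obtained when $N=2$ and the second sum in (6) is absent. The ATC-ITC algorithm of [6] uses a local stochastic gradient as the prediction.

For $k\in\mathcal N^{(t)}$, let the gradient noise $s_{k,i}\in\mathcal U_t$ have $t$-th block $\widehat{\nabla_t}J_k(z_{k,i-1})-\nabla_tJ_k(z_{k,i-1})$. Define the centroid by $z^{(t)}_{c,i}\triangleq\sum_{k\in\mathcal N^{(t)}}p_kz^{(t)}_{k,i}$. Since $A^{(t)}p^{(t)}=p^{(t)}$,

$$z_{c,i}=z_{c,i-1}-\mu\sum_kp_kF_k(z_{k,i-1})+\xi_i,\qquad\xi_i\triangleq-\mu\sum_kp_ks_{k,i}.\tag{7}$$

The quantity bounded in [5] is

$$\mathrm{MSD}\triangleq\limsup_{i\to\infty}\mathbb E\|z_{c,i}\|^2.\tag{8}$$

## IV. Convergence Analysis

### A. Assumptions

Fix $\sigma>0$ and $\beta,U\ge0$.

**Assumption 3** (Gradient noise process). *The iterates are adapted to a filtration $\{\mathcal F_i\}$, and*

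$$\mathbb E[s_{k,i}\mid\mathcal F_{i-1}]=0,\qquad\mathbb E[\|s_{k,i}\|^2\mid\mathcal F_{i-1}]\le\sigma^2+\beta^2\|z_{k,i-1}\|^2.\tag{9}$$

□

**Assumption 4** (Predictions). *$\mathbb E\|u_{k,i}\|^2\le U^2(1+\mathbb E\|z_{k,i-1}\|^2)$.* □

The noise model of [5] is (9) with $\beta=0$. It allows any correlation among agents. To describe independence when it is present, let $\mathcal P$ be a partition of the agents, and set $\xi_{G,i}\triangleq-\mu\sum_{k\in G}p_ks_{k,i}$ for $G\in\mathcal P$. We say that the noise *splits along* $\mathcal P$ if, for each $i$, the vectors $\{\xi_{G,i}\}_{G\in\mathcal P}$ are $\mathcal F_i$-measurable and conditionally independent given $\mathcal F_{i-1}$. By (7), every noise splits along the partition with one group. Independent agents correspond to the partition into singletons.

Let $D_G$ be the block-diagonal matrix with blocks $(\sum_{k\in G\cap\mathcal N^{(t)}}p_k)I_{M_t}$. By Jensen's inequality, we can write

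$$\xi_{G,i}=D_Gv_{G,i},\qquad\mathbb E[\|v^{(t)}_{G,i}\|^2\mid\mathcal F_{i-1}]\le\mu^2\Big(\sigma^2+\beta^2\sum_k\|z_{k,i-1}\|^2\Big).\tag{10}$$

Assumptions 1–4 hold from now on, and $\mu\le1$ is sufficiently small. The threshold for $\mu$, the generic constants $C$, and all $O(\cdot)$ and $o(\cdot)$ terms may depend on the costs, the weights, and $\sigma,\beta,U$. Unless stated otherwise, they do **not** depend on the noise distribution, the predictions, or the initial values. Constants $C_T$ may also depend on a horizon $T$. We write $|X|_2\triangleq(\mathbb E\|X\|^2)^{1/2}$ and $b_i\triangleq|z_{c,i}|_2$.

### B. Main Results

**Lemma 2** (Within-team and cross-team consensus). *Let $d_i\triangleq\mathrm{col}\{z_{k,i}-z_{c,i}\}_{k=1}^K$. There are a norm $\|\cdot\|_\circ\ge\|\cdot\|$ and $\rho\in(0,1)$ such that $e_i\triangleq(\mathbb E\|d_i\|_\circ^2)^{1/2}$ satisfies*

$$e_i\le\rho e_{i-1}+C\mu(1+b_{i-1}).\tag{11}$$

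*Proof.* Fix $t$ and subtract $z^{(t)}_{c,i}$ from (5) and (6). The deviations inside team $t$ are propagated by $A^{(t)\top}-\mathbb 1p^{(t)\top}$, which has spectral radius less than one by primitivity. For $k\notin\mathcal N^{(t)}$,

$$d^{(t)}_{k,i}=\sum_{\ell\in\mathcal N^{(t)}}c^{(t)}_{\ell k}d^{(t)}_{\ell,i}+\sum_{\ell\notin\mathcal N^{(t)}}c^{(t)}_{\ell k}\Big(d^{(t)}_{\ell,i-1}+z^{(t)}_{c,i-1}-z^{(t)}_{c,i}-\mu u^{(t)}_{\ell,i}\Big).$$

The matrix in the second sum describes a finite Markov chain killed on entering $\mathcal N^{(t)}$. By Assumption 2, killing is possible from every state, so this matrix also has spectral radius less than one.

Hence $d_i=\mathcal Bd_{i-1}+\mu g_i$, where $\mathcal B$ is block triangular after reordering and has spectral radius less than one. The vector $g_i$ is a fixed linear function of the stochastic gradients and predictions, so $|g_i|_2\le C(1+b_{i-1}+|d_{i-1}|_2)$. Choose a norm in which $\mathcal B$ is a strict contraction, apply Minkowski's inequality, and absorb the term $C\mu e_{i-1}$ into the contraction factor. ∎

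We next compare the centroid with gradient play driven by impulses. Given times $0=\tau_0\le\dots\le\tau_m\le T$ and impulses $v=(v_0,\dots,v_m)$, let $w$ solve

$$w(\tau)=\sum_{j:\tau_j\le\tau}v_j-\int_0^\tau F(w(\tau'))\,d\tau'.\tag{12}$$

Set $\Phi(v)\triangleq w(\tau_m)$ and $S(v)\triangleq\max_j\|v_0+\dots+v_j\|$. By Grönwall's inequality, the solutions for two impulse sequences $v,v'$ satisfy

$$\sup_{\tau\le\tau_m}\|w(\tau)-w'(\tau)\|\le e^{LT}S(v-v').\tag{13}$$

**Lemma 3** (Learning dynamics). *Let $0\le n\le T/\mu$ and $h_i\triangleq1+b_i+e_i$. Let $w_{i,n}\triangleq\Phi(z_{c,i},\xi_{i+1},\dots,\xi_{i+n})$, with $\tau_j=j\mu$. Then*

$$e_{i+n}\le\rho^ne_i+C_T\mu h_i,\tag{14}$$

$$|z_{c,i+n}-w_{i,n}|_2\le C_T\mu h_i,\tag{15}$$

$$|w_{i,n}-\phi_{n\mu}(z_{c,i})|_2\le C_T\sqrt\mu\,h_i.\tag{16}$$

*Proof.* Relations (7) and (11) give $h_i\le(1+C\mu)h_{i-1}$. Hence $h_{i+j}\le C_Th_i$ for $j\le n$, and (14) follows from (11).

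Since $\|\phi_\mu(z)-z+\mu F(z)\|\le C\mu^2\|z\|$, recursion (7) can be written as

$$z_{c,i}=\phi_\mu(z_{c,i-1})+\delta_i+\xi_i,\qquad|\delta_i|_2\le C(\mu e_{i-1}+\mu^2b_{i-1}),\tag{17}$$

where $\delta_i$ is $\mathcal F_{i-1}$-measurable. We also have $w_{i,j}=\phi_\mu(w_{i,j-1})+\xi_{i+j}$. The left side of (15) is therefore at most $e^{LT}\sum_{j=1}^n|\delta_{i+j}|_2$, which is at most $C_T\mu h_i$ by (14).

Finally, apply (13) with $v'=(z_{c,i},0,\dots,0)$. Doob's maximal inequality bounds the left side of (16) by $2e^{LT}(\sum_{j=1}^n\mathbb E\|\xi_{i+j}\|^2)^{1/2}\le C_T\sqrt\mu\,h_i$. ∎

The following lemma is the central step. It shows that the mean-square responses to the impulses add up, even though the dynamics is nonlinear. The proof separates paths that stay in the linear regime from paths dominated by one impulse.

**Lemma 4** (Superposition). *Fix $B,T>0$, and let $m\le B/\mu$. Let $v_0,\dots,v_m$ be adapted to a filtration $\{\mathcal G_j\}$, with $\mathbb E\|v_0\|^2\le B\mu$. Suppose that for $j\ge1$,*

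$$\mathbb E[v_j\mid\mathcal G_{j-1}]=0,\qquad\mathbb E[\|v_j\|^2\mid\mathcal G_{j-1}]\le B\mu^2(1+\eta_j),\tag{18}$$

*where $\eta_j\ge0$ and $\mathbb E\eta_j\le B\mu$. Put $y_j\triangleq\phi_{\tau_m-\tau_j}(v_j)$ and $r\triangleq\mu^{1/4}$. Then*

$$\mathbb E\|\Phi(v)\|^2\ge\sum_{j=0}^m\mathbb E\big[\|y_j\|^2\mathbb 1_{\{\|v_j\|>2r\}}\big]-o(\mu).\tag{19}$$

*If $F$ is differentiable at $0$, then*

$$\mathbb E\|\Phi(v)\|^2=\sum_{j=0}^m\mathbb E\|y_j\|^2+o(\mu).\tag{20}$$

*The remainders are bounded in terms of $\mu,B,T,F$ only.*

*Proof.* Constants in this proof may depend on $B$ and $T$. Write $\Phi=\Phi(v)$, $V_j=v_0+\dots+v_j$, $S_j=\max_{l\le j}\|V_l\|$, and $S=S_m$. Doob's inequality gives $\mathbb ES^2\le4\sum_j\mathbb E\|v_j\|^2=O(\mu)$. By (13), $|\Phi|_2=O(\sqrt\mu)$.

*Step 1: isolating one impulse.* Let $\theta$ be the first index with $\|V_\theta\|>r$, with $\theta=\infty$ if there is none. Then $\mathbb P(\theta\le m)\le\mathbb ES^2/r^2=O(\sqrt\mu)$. Let $S^+=\max_{\theta<j\le m}\|V_j-V_\theta\|$, where an empty maximum is zero. Since $\{j>\theta\}\in\mathcal G_{j-1}$, Doob's inequality and (18) give

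$$\tfrac14\mathbb E(S^+)^2\le\sum_j\mathbb E\big[\|v_j\|^2\mathbb 1_{\{j>\theta\}}\big]\le mB\mu^2\big(\mathbb P(\theta\le m)+B\mu\big)=O(\mu^{3/2}).\tag{21}$$

Define the event $\mathcal A=\{\theta\le m,\ \|v_\theta\|>r\}$, and set $S_{-1}=0$. On $\mathcal A$ we have $S_{\theta-1}\le r<\|v_\theta\|$. Therefore

$$\mathbb E[S_{\theta-1}^2\mathbb 1_{\mathcal A}]\le\frac1{r^2}\sum_{j=1}^m\mathbb E\big[\min(S_{j-1},r)^2\|v_j\|^2\big]\le\frac{mB\mu^2}{r^2}\big(\mathbb ES^2+r^2B\mu\big)=O(\mu^{3/2}).$$

On $\mathcal A$, compare $v$ with the sequence that retains only $v_\theta$. Since $F(0)=0$, that sequence produces $y_\theta$. By (13), $\|\Phi-y_\theta\|\le e^{LT}(S_{\theta-1}+S^+)$. Thus $|(\Phi-y_\theta)\mathbb 1_{\mathcal A}|_2=O(\mu^{3/4})$, and

$$\mathbb E[\|\Phi\|^2\mathbb 1_{\mathcal A}]=\mathbb E[\|y_\theta\|^2\mathbb 1_{\mathcal A}]+O(\mu^{5/4}).\tag{22}$$

*Step 2: the lower bound.* Call an index $j$ *dominant* if $\mathcal A$ occurs and $j=\theta$. If $j<\theta$, then $\|v_j\|\le2r$. If $j=\theta$ and $\mathcal A$ fails, then $\|v_j\|\le r$. Every nondominant index therefore satisfies $j>\theta$ or $\|v_j\|\le2r$. By (3) and (21), the sum in (19) is at most $\mathbb E[\|y_\theta\|^2\mathbb 1_{\mathcal A}]+O(\mu^{3/2})$. Together with (22), this proves (19).

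*Step 3: the linear regime.* Let $H$ be the Jacobian of $F$ at $0$, and let

$$\omega(x)=\sup_{0<\|z\|\le e^{LT}x}\frac{\|F(z)-Hz\|}{\|z\|},\qquad\omega(0)=0.$$

Then $\omega$ is nondecreasing, $\omega\le2L$, and $\omega(x)\to0$ as $x\to0$. Define $\Phi^H$ and $y_j^H$ by replacing $F(z)$ with $Hz$. Relations (12), (13) and Grönwall's inequality give

$$\|\Phi-\Phi^H\|\le C\omega(S)S,\qquad\|y_j-y_j^H\|\le C\omega(\|v_j\|)\|v_j\|.\tag{23}$$

Outside $\mathcal A$ we have $S\le2r+S^+$, so $S\le3r$ or $S\le3S^+$. There, $\|\Phi-\Phi^H\|\le C(\omega(3r)S+S^+)$. It follows that $|(\Phi-\Phi^H)\mathbb 1_{\mathcal A^c}|_2=o(\sqrt\mu)$.

Relation (22) also holds for the linear system. With $\Delta_j=\|y_j\|^2-\|y_j^H\|^2$, we conclude that

$$\mathbb E\|\Phi\|^2-\mathbb E\|\Phi^H\|^2=\mathbb E[\Delta_\theta\mathbb 1_{\mathcal A}]+o(\mu).$$

By (23), $|\Delta_j|\le C\omega(\|v_j\|)\|v_j\|^2$. Step 2 and (21) show that the expected sum of $|\Delta_j|$ over nondominant indices is $O(\omega(2r)\mu+\mu^{3/2})=o(\mu)$. We may thus replace $\mathbb E[\Delta_\theta\mathbb 1_{\mathcal A}]$ by $\sum_j\mathbb E\Delta_j$.

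Finally, $\Phi^H=\sum_jy_j^H$, and these terms are orthogonal by (18). Hence $\mathbb E\|\Phi^H\|^2=\sum_j\mathbb E\|y_j^H\|^2$, and (20) follows. ∎

**Theorem 1** (Necessary and sufficient condition).

*(a) If the equilibrium is exponentially stable, then there is $\alpha'>0$ such that, for all sufficiently small $\mu$ and all $i\ge0$,*

$$\sum_k\mathbb E\|z_{k,i}\|^2\le Ce^{-\alpha'\mu i}\sum_k\|z_{k,0}\|^2+C\mu.\tag{24}$$

*In particular, $\mathrm{MSD}=O(\mu)$.*

*(b) Otherwise, there is a symmetric random vector $\zeta\in\mathbb R^M$ with $\mathbb E\|\zeta\|^2=\sigma^2$, whose law does not depend on $\mu$, with the following property. Let $\zeta_i$ be a copy of $\zeta$ independent of $\mathcal F_{i-1}$, and give each agent of team $t$ the gradient noise $\zeta_i^{(t)}$. Then, for any initial values,*

$$\limsup_{\mu\to0}\ \mathrm{MSD}/\mu=\infty.$$

*Proof.* (a) Choose $T\ge1$ with $\kappa_0e^{-\alpha(T-1)}\le1/4$, and let $n=\lfloor T/\mu\rfloor$. For $0\le j\le n$, Lemma 3 gives

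$$b_{i+j}+e_{i+j}\le\kappa(j\mu)b_i+\rho^je_i+C\sqrt\mu\,(1+b_i+e_i).$$

For small $\mu$, the case $j=n$ yields $b_{i+n}+e_{i+n}\le\frac12(b_i+e_i)+C\sqrt\mu$. Iterating over full windows, and using the displayed bound for the last partial window, we obtain

$$b_i+e_i\le C2^{-\mu i/T}(b_0+e_0)+C\sqrt\mu.$$

This proves (24). Combined with (11) and (17), it also gives, for all large $i$,

$$b_i=O(\sqrt\mu),\qquad e_i=O(\mu),\qquad|\delta_i|_2=O(\mu^2).\tag{25}$$

(b) By Lemma 1, for each integer $q\ge1$ there are $x_q\in\mathbb R^M\setminus\{0\}$ and $T_q<\infty$ with

$$\frac{\sigma^22^{-q-1}}{\|x_q\|^2}\int_0^{T_q}\|\phi_\tau(x_q)\|^2d\tau\ge q+1.\tag{26}$$

Let $0<\mu_q\le\min\{1/q,\|x_q\|/\sigma\}$ be numbers to be fixed below. Let the law of $\zeta$ put mass

$$\pi_q=\sigma^22^{-q-1}\mu_q^2/\|x_q\|^2$$

at each of the points $\pm x_q/\mu_q$, and its remaining mass at zero. We have $\sum_q2\pi_q\le1$ and $\mathbb E\|\zeta\|^2=\sigma^2$. The resulting noise satisfies (9), and $\xi_i=-\mu\zeta_i$.

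Run the algorithm with $\mu=\mu_q$, and suppose that $\mathrm{MSD}<q\mu$. For large $i$, we then have $b_i^2\le q\mu\le1$, and $h_i\le C$ by (11). With $n=\lfloor T_q/\mu\rfloor$, relation (15) gives

$$\mathbb E\|w_{i,n}\|^2\le(\sqrt{q\mu}+C_{T_q}\mu)^2=q\mu+o(\mu).$$

On the other hand, Lemma 4 applies with $B=\max\{q,T_q,\sigma^2\}$ and $\eta_j=0$. Each $\xi_j$ equals $x_q$ with probability at least $\pi_q$. Once $2\mu^{1/4}<\|x_q\|$, relations (19) and (26) and convergence of Riemann sums give

$$\mathbb E\|w_{i,n}\|^2\ge\pi_q\sum_{j=0}^{n-1}\|\phi_{j\mu}(x_q)\|^2-o(\mu)\ge(q+1)\mu-o(\mu).$$

The bounds on these remainders depend on $q$, but not on the numbers $\mu_{q'}$ with $q'\ne q$. We can therefore choose each $\mu_q$ separately, small enough that the last two displays contradict each other. Then $\mathrm{MSD}\ge q\mu_q$ at step size $\mu_q$ for every $q$, and $\mu_q\to0$. ∎

We now evaluate the error. For noise that splits along $\mathcal P$, define

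$$\Psi_i\triangleq\sum_{G\in\mathcal P}\sum_{j=1}^i\mathbb E\big\|\phi_{(i-j)\mu}(\xi_{G,j})\big\|^2.\tag{27}$$

Each term is the mean-square response of noiseless gradient play, at rest at the equilibrium, to a single noise sample.

**Theorem 2** (Uniform MSD expression). *Let the equilibrium be exponentially stable, let $F$ be differentiable at it, and let the noise split along $\mathcal P$.*

*(a) For every agent $k$, and also for the centroid $k=c$,*

$$\limsup_{i\to\infty}\big|\mathbb E\|z_{k,i}\|^2-\Psi_i\big|=o(\mu),\tag{28}$$

*uniformly over all such noises.*

*(b) If, in addition, $F$ is strongly monotone with a Lipschitz Jacobian and $\beta=0$, then the right side of (28) improves to $O(\mu^{3/2})$.*

*Proof.* By (25), $|\mathbb E\|z_{k,i}\|^2-b_i^2|\le e_i(2b_i+e_i)=O(\mu^{3/2})$ for large $i$. It is enough to treat the centroid.

(a) Fix $T$, put $n=\lfloor T/\mu\rfloor$, and take $i$ large. In $w_{i-n,n}$, replace each impulse $\xi_j$ by the impulses $\{\xi_{G,j}\}_{G\in\mathcal P}$, applied at the same time and listed in a fixed order. This does not change (12).

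Refine the filtration by revealing these impulses one at a time between $\mathcal F_{j-1}$ and $\mathcal F_j$. Conditional independence, (10), and (24) verify the hypotheses of Lemma 4, with $\sum_k\|z_{k,j-1}\|^2$ in the role of $\eta$. By (15) and (20),

$$b_i^2=\mathbb E\|\phi_{n\mu}(z_{c,i-n})\|^2+\sum_G\sum_{j=i-n+1}^i\mathbb E\|\phi_{(i-j)\mu}(\xi_{G,j})\|^2+o(\mu),$$

where the remainder depends on $T$.

By exponential stability and (25), the first term is at most $Ce^{-2\alpha T}\mu$. The terms of $\Psi_i$ with $j\le i-n$ have upper limit at most

$$C\mu^2\sum_{l\ge n}e^{-2\alpha l\mu}\le Ce^{-2\alpha T}\mu.$$

In both bounds, $C$ is independent of $T$. Divide the total error by $\mu$, take the supremum over the noise, let $\mu\to0$, and then let $T\to\infty$.

(b) Let $L'$ be the Lipschitz constant of $\nabla F$. The Jacobian $Y_\tau(x)$ of $\phi_\tau$ at $x$ solves $\dot Y=-\nabla F(\phi_\tau(x))Y$. By strong monotonicity, this linear equation contracts at rate $\nu$. Variation of constants gives

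$$\|Y_\tau(x)-Y_\tau(x')\|\le L'\|x-x'\|\int_0^\tau e^{-\nu(\tau-\tau')}e^{-2\nu\tau'}d\tau'\le\frac{L'}{\nu}e^{-\nu\tau}\|x-x'\|.$$

The increment $\Delta=\phi_\tau(x+v)-\phi_\tau(x)=\int_0^1Y_\tau(x+\lambda v)v\,d\lambda$ therefore satisfies

$$\|\Delta-Y_\tau(x)v\|\le Ce^{-\nu\tau}\|v\|^2,\qquad\|\Delta-\phi_\tau(v)\|\le Ce^{-\nu\tau}\|x\|\|v\|.$$

Let $g_\tau(x)=\|\phi_\tau(x)\|^2$. Expanding $\|\phi_\tau(x)+\Delta\|^2$ and using that $\phi_\tau$ is nonexpansive yields

$$\big|g_\tau(x+v)-g_\tau(x)-g_\tau(v)-2\phi_\tau(x)^\top Y_\tau(x)v\big|\le Ce^{-\nu\tau}\|x\|\|v\|^2.\tag{29}$$

Now build $z_{c,j}$ from $\phi_\mu(z_{c,j-1})$ as in (17), for $j$ large. By (25), adding $\delta_j$ changes $\mathbb Eg_\tau$ by $O(e^{-\nu\tau}\mu^{5/2})$. Next add the $\xi_{G,j}$ one at a time and apply (29). Each linear term has zero mean. Each remainder has mean $O(e^{-\nu\tau}\mu^{5/2})$, because $\mathbb E\|x\|=O(\sqrt\mu)$ and the conditional second moment of $\xi_{G,j}$ is at most $N\sigma^2\mu^2$. Thus

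$$\mathbb Eg_\tau(z_{c,j})-\mathbb Eg_{\tau+\mu}(z_{c,j-1})=\sum_G\mathbb Eg_\tau(\xi_{G,j})+O(e^{-\nu\tau}\mu^{5/2}).$$

Set $\tau=(i-j)\mu$ and sum over $j_0<j\le i$, for a fixed large $j_0$. The left side telescopes, and the errors sum to $O(\mu^{3/2})$. The boundary term at $j_0$ and the first $j_0$ terms of $\Psi_i$ vanish as $i\to\infty$. ∎

Theorem 2 contains the familiar linearized expression. Suppose that $\xi_i=-\mu\zeta_i$, where the $\zeta_i$ share a fixed law with covariance $R$. Differentiability gives $\phi_\tau(-\mu\zeta)/\mu\to-e^{-\tau H}\zeta$, where $H=\nabla F(0)$. Relation (3) lets us replace the sum in (27) by an integral, and dominated convergence gives

$$\lim_{\mu\to0}\frac{\mathrm{MSD}}\mu=\int_0^\infty\mathrm{Tr}\big(e^{-\tau H}Re^{-\tau H^\top}\big)\,d\tau.\tag{30}$$

This limit is not uniform in the noise law, so it gives no guarantee based on the variance alone. The best such guarantee is $W_{\mathcal P}(\mu)$, the supremum of the MSD at step size $\mu$ over all runs that satisfy Assumptions 3–4 and whose noise splits along $\mathcal P$. To compute it, define

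$$\gamma_G(\tau)\triangleq\min\Big\{\sum_{t=1}^N\lambda_t:\ \lambda_t\ge0,\ \ \|\phi_\tau(D_Gv)\|^2\le\sum_{t=1}^N\lambda_t\|v^{(t)}\|^2\ \text{ for all }v\in\mathbb R^M\Big\}.\tag{31}$$

**Theorem 3** (Exact worst-case constant). *Let the equilibrium be exponentially stable and let $F$ be differentiable at it. For every partition $\mathcal P$,*

$$\lim_{\mu\to0}\frac{W_{\mathcal P}(\mu)}\mu=\sigma^2\sum_{G\in\mathcal P}\int_0^\infty\gamma_G(\tau)\,d\tau<\infty.\tag{32}$$

*For independent agents, this constant equals*

$$\sigma^2\sum_{t=1}^N\|p^{(t)}\|^2\int_0^\infty\kappa_t(\tau)^2\,d\tau.\tag{33}$$

*For the partition with one group, which is the setting of [5], the equality in (32) also holds when exponential stability fails, with both sides infinite.*

*Proof.* For $\varepsilon>0$, let

$$\gamma_G^\varepsilon(\tau)=\frac1\varepsilon\sup\Big\{\mathbb E\|\phi_\tau(D_Gv)\|^2:\ \mathbb Ev=0,\ \ \mathbb E\|v^{(t)}\|^2\le\varepsilon\ \text{ for all }t\Big\}.$$

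By (31), $\gamma_G^\varepsilon\le\gamma_G\le N\kappa^2$, and $\kappa^2$ is integrable.

*Step 1: $\gamma_G^\varepsilon(\tau)\to\gamma_G(\tau)$ as $\varepsilon\to0$.* Fix $0\le\gamma'<\gamma_G(\tau)$. Every point of the compact set $\{\lambda\ge0:\sum_t\lambda_t\le\gamma'\}$ strictly violates a constraint in (31). Finitely many constraints, indexed by vectors $x_1,\dots,x_Q$, therefore exclude the whole set.

The resulting finite linear program is feasible and has value greater than $\gamma'$. By duality, there are $\pi_q\ge0$ with

$$\sum_q\pi_q\|x_q^{(t)}\|^2\le1\ \text{ for all }t,\qquad\sum_q\pi_q\|\phi_\tau(D_Gx_q)\|^2>\gamma'.$$

Shrink the $\pi_q$ slightly so that all these inequalities are strict. Let $v=x_q$ with probability $\varepsilon\pi_q$. Put the remaining probability at the point that makes $\mathbb Ev=0$. That point has norm $O(\varepsilon)$, so this law is feasible for small $\varepsilon$. Hence $\gamma_G^\varepsilon(\tau)>\gamma'$.

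*Step 2: sums and integrals.* By (3), shifting $\tau$ by at most $\mu$ changes $\gamma_G$ and $\gamma_G^\varepsilon$ by a factor between $e^{-2L\mu}$ and $e^{2L\mu}$. Take $\varepsilon=\sigma^2\mu^2$. Step 1 and dominated convergence give

$$\lim_{\mu\to0}\mu\sum_{j\ge0}\gamma_G(j\mu)=\lim_{\mu\to0}\mu\sum_{j\ge0}\gamma_G^\varepsilon(j\mu)=\int_0^\infty\gamma_G(\tau)\,d\tau.\tag{34}$$

*Step 3: the upper bound.* By (10), (24), and (31),

$$\limsup_{i\to\infty}\Psi_i\le\mu^2(\sigma^2+O(\mu))\sum_G\sum_{j\ge0}\gamma_G(j\mu).$$

The upper bound in (32) follows from (28) and (34).

*Step 4: the lower bound.* For each $\mu$, choose $n$ and random vectors $\bar v_{G,j}$, $0\le j<n$, that are feasible in the definition of $\gamma_G^\varepsilon$ and satisfy

$$\sum_G\sum_{j<n}\mathbb E\|\phi_{j\mu}(D_G\bar v_{G,j})\|^2\ge\varepsilon\sum_G\sum_{j\ge0}\gamma_G^\varepsilon(j\mu)-\mu^2.$$

At each iteration $i\equiv-j\pmod n$, draw a fresh copy of $\bar v_{G,j}$, independently for each group. Give each agent in $G\cap\mathcal N^{(t)}$ the gradient noise $-\bar v^{(t)}_{G,j}/\mu$. This noise satisfies (9), splits along $\mathcal P$, and has $\xi_{G,i}=D_G\bar v_{G,j}$. At every positive multiple $i$ of $n$, the value $\Psi_i$ is at least the left side above. Relations (28) and (34) complete the proof of (32).

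*Step 5: the special partitions.* If $G=\{k\}$ with $k\in\mathcal N^{(t)}$, then (31) gives $\gamma_G=p_k^2\kappa_t^2$. This proves (33).

If there is one group, then $D_G=I$ and $\gamma_G\ge\kappa^2$. Without exponential stability, the integral is infinite by Lemma 1. In the proof of Theorem 1(b), any sufficiently small $\mu$ can serve as $\mu_q$. Thus $\liminf_{\mu\to0}W_{\mathcal P}(\mu)/\mu\ge q$ for every $q$. ∎

For a $\nu$-strongly monotone game, the constant (32) is at most $N\sigma^2/(2\nu)$. This cruder bound does not require differentiability. Indeed, (17) and (25) give $b_i^2\le e^{-2\nu\mu}b_{i-1}^2+N\sigma^2\mu^2+O(\mu^{5/2})$ for large $i$, and hence

$$\mathrm{MSD}\le\frac{N\sigma^2}{2\nu}\mu+O(\mu^{3/2}).\tag{35}$$

## V. Illustrative Examples

The examples have two teams with scalar strategies $z=(x,y)$. Every agent has the cost of its team.

### A. A Stable Game Without Monotonicity

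Let $f(u)=5\max\{u-1,0\}$ and

$$J^{(1)}=\tfrac12x^2-xf(y),\qquad J^{(2)}=\tfrac12y^2+yf(-x).$$

Gradient play is $\dot x=-x+f(y)$, $\dot y=-y-f(-x)$. Since $f\ge0$, we have $y(\tau)\le y(0)e^{-\tau}$ and $x(\tau)\ge x(0)e^{-\tau}$. Hence $f(y(\tau))\le5|y(0)|e^{-\tau}$ and $f(-x(\tau))\le5|x(0)|e^{-\tau}$, which give $\kappa(\tau)\le(1+5\tau)e^{-\tau}$. Since $F$ is linear near zero, Theorems 1(a), 2(a), and 3 apply.

At $z=(2,2)$, however, $F(z)-F(-z)=-z/2$. In any inner product, one of $\langle F(z),z\rangle$ and $\langle F(-z),-z\rangle$ is therefore negative. The game is not monotone in any inner product, even relative to its equilibrium.

### B. Linearization Underestimates the Worst Case

For $a,\nu>0$, let $\psi(x)=\frac\nu2x^2+a\log\cosh x$ and

$$J^{(1)}=-J^{(2)}=\psi(x)+xy-\psi(y).$$

These costs meet the assumptions of [5]. We have $F(z)=(\nu I+\Omega)z+a\tanh z$, where $\Omega$ is skew-symmetric and $\tanh$ acts entrywise. Since $\tanh$ is bounded, $\|\phi_\tau(\lambda v)\|/\lambda\to e^{-\nu\tau}\|v\|$ as $\lambda\to\infty$. Together with strong monotonicity, this gives $\kappa=\kappa_1=\kappa_2=e^{-\nu\tau}$.

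The worst-case constant is thus $\sigma^2/\nu$ for correlated agents, which attains (35). For independent agents it is $\sigma^2\sum_kp_k^2/(2\nu)$. The linearized expression (30) uses $H=(\nu+a)I+\Omega$, so its largest values have $\nu+a$ in place of $\nu$. It underestimates the worst case by the factor $1+a/\nu$, which can be arbitrarily large.

For $\nu=0$, the game is still strictly monotone, and it is strongly monotone on every bounded set. But $\kappa\equiv1$, so the $O(\mu)$ bound fails by Theorem 1(b).

### C. The Remainder $O(\mu^{3/2})$ Is Optimal

Let each team have one agent, started at zero, with independent noise equal to $\pm1$ with equal probability. Take $F(x,y)=(f(x),f(y))$, where now $f(x)=x+x|x|/(1+|x|)$. Since $f'(x)=2-(1+|x|)^{-2}$, Theorem 2(b) applies.

The response to an impulse of size $\mu$ has magnitude between $\mu e^{-(1+\mu)\tau}$ and $\mu e^{-\tau}$. Each team therefore contributes $\mu/2+O(\mu^2)$ to $\lim_i\Psi_i$, and $\mathbb Ex_i^2=\mu/2+O(\mu^{3/2})$ for large $i$. By the Cauchy–Schwarz inequality,

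$$\mathbb E\frac{|x_i|^3}{1+|x_i|}\ge\frac{(\mathbb Ex_i^2)^2}{\mathbb E|x_i|+\mathbb Ex_i^2}\ge c\mu^{3/2}$$

for some $c>0$. Squaring the recursion gives

$$\mathbb Ex_{i+1}^2-\mathbb Ex_i^2=-2\mu\,\mathbb E\Big[x_i^2+\frac{|x_i|^3}{1+|x_i|}\Big]+\mu^2+O(\mu^3).$$

Averaging over $i$ yields $\liminf_i\mathbb Ex_i^2\le\mu/2-c\mu^{3/2}+O(\mu^2)$. The two coordinates have the same law, so the left side of (28) is of exact order $\mu^{3/2}$.

## VI. Conclusion

Global exponential stability of gradient play is the exact condition under which competing diffusion networks have $O(\mu)$ steady-state error for all finite-variance noises. For games differentiable at the equilibrium, a nonlinear superposition formula describes this error uniformly over the noise class and yields its exact worst-case constant.

Two questions remain open. The necessity proof uses noise that is correlated across teams, as the model of [5] permits, and a weaker condition may suffice for independent agents. We also do not have a game-by-game formula for the constant when $F$ is not differentiable at the equilibrium.
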